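\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\done}{\hfill$\square$}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\near}{near}
\DeclareMathOperator{\Stick}{Stick}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\dive}{div}

\title{wide sparse dictionaries break sticks\\
a universal law for the end of feature splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The features of a Sparse Autoencoder (SAE) split as it is widened. On a fixed dataset, optimal L1 dictionary learning ends this process with at most one active latent per datapoint. But SAEs are trained on far more datapoints than they have latents. What does the code converge to then? We show that it converges to a broken stick. Suppose the directions of the data fill a $k$-dimensional set, and take a datapoint at distance $r$ from the bias. Drop $k$ uniform points on $[0,r]$ and use them to cut $[\lambda,r]$, where $\lambda$ is the sparsity penalty. In the wide limit, the datapoint's activations are distributed as the lengths of the pieces. In particular, $1+\Bin(k,1-\lambda/r)$ latents are active. The law holds for every sequence of optimal dictionaries, on both training and test data, whatever the density, curvature or ambient dimension. For $k\geq2$ the width may grow at any rate sublinear in the number of datapoints. We also bound the mean L0 at every finite width, and find that on isotropic Gaussian data infinite splitting makes the code \emph{least} sparse. Thus the activation sizes of a very wide optimal dictionary record the norm of a datapoint and the dimension of the data, and nothing else.
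\end{abstract}

\section{introduction}

Sparse Autoencoders (SAEs) rewrite a neural network's activity as a short list of active latents, each with a magnitude \citep{bricken2023}. It is tempting to read this list literally, with its length counting the concepts present and its entries measuring their strengths. Yet the list changes with the width of the SAE, because broad features split into narrow ones. To know how much of the list belongs to the network, we should know where splitting leads.

\citet{dorrell2026}, building on \citet{bach2008}, gives an answer for the dictionary learning objective underlying L1 SAEs. Fix the dataset and add latents. Eventually each ray of data leaving the optimal bias gets its own dictionary element, and no datapoint needs two. This suggests that splitting gradually turns a sparse code into a clustering.

That solution, however, memorises the dataset. We ask what happens if the dictionary grows while the data stay more numerous still. Do optimal codes approach one latent per datapoint? If they do not, does their distribution converge at all, and what does it depend on?

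One might expect this to be intractable. Placing the dictionary elements optimally is a quantisation problem, and the optimal arrangements in such problems are unknown in general dimension. We find that the arrangement is not needed. Optimal codes converge to an explicit law in which the data appear only through a norm and a dimension. One latent per datapoint is an outcome of this law, with probability $(\lambda/r)^k$. So the wide limit and the large-data limit do not commute, and for weak penalties they give nearly opposite codes.

\section{related work: three threads}

\textbf{Splitting and Scaling} Our starting point is the ray-clustering result of \citet{dorrell2026}, from which we take the objective, the value of its infinite-width optimum, and the description of the bias as a Huber centre. \citet{michaud2025} model how SAE loss scales when latents tile feature manifolds. \citet{dalili2026} bound the width needed to reconstruct a multidimensional feature with a prescribed number of active latents, and show that the L1 objective prefers more directions than a basis. These works explain why splitting happens. We determine the code it produces.

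\textbf{Lasso Geometry} For a fixed dictionary the lasso residual is a projection onto a polyhedron, and the divergence of the fit counts the active set \citep{zou2007,tibshirani2012}. Section~\ref{sec:finite} is an application of these facts. Volumes of regions of given sparsity were studied by \citet{malgouyres2008}, and the dimension of the face hit by a random projection is central to \citet{amelunxen2014}. For test data with a density on all of $\R^d$, our binomial count can also be reached through Steiner's formula and the continuity of curvature measures \citep{schneider2014}. That argument says nothing about lower-dimensional data or training sets. There, a dictionary can be dense in the data and still violate the law.

\textbf{Delaunay Codes} The local problem we obtain is a form of local coordinate coding \citep{yu2009}. Its links to Delaunay triangulations are developed by \citet{mueller2024} and, as dual quantisation, by \citet{pages2010}. Its solution regions form the mixed complex of \citet{edelsbrunner1999}. The closest mathematical precedent is \citet[Corollary 5.1]{edelsbrunner2020}, who show that the volumes of these regions sum to binomial coefficients for point sets obeying a regularity condition. Our Lemma~4 is a version of their result for arbitrary stationary processes. We use local weak limits \citep{aldous2004} and mass transport \citep{benjamini1999} as tools. Our contribution is to prove that \emph{learnt} dictionaries fall under this geometry: optimality makes their local limits flat and simplicial. The second property is inspired by the fact that optimal quantisers put no mass on cell boundaries \citep{graf2000}.

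\section{problem, an exact identity, \& outline}

\textbf{Dictionary Learning} Fix $d\geq2$ and $\lambda>0$. A dictionary $W$ of width $m$ has unit columns $w_1,\dots,w_m\in\R^d$, called atoms. Its loss on a distribution $\nu$, with bias $b$, is
\begin{equation}\label{eq:loss}
\mathcal L_\nu(W,b)=\int\min_{z\geq0}\Big(|x-b-Wz|^2+2\lambda\|z\|_1\Big)\,d\nu(x).
\end{equation}
Here $|\cdot|$ is the Euclidean norm. An \emph{optimal code} for $x$ is any minimising $z$. We write $\|z\|_0$ for its number of nonzero entries (its L0), and $z^\downarrow$ for its entries in decreasing order, padded with zeros.

\textbf{Excess Loss} Define the Huber function $\ell(y)=|y|^2$ for $|y|\leq\lambda$ and $\ell(y)=2\lambda|y|-\lambda^2$ otherwise. Let $y=ru$ with $|u|=1$ and $r>\lambda$, and put $\rho=r-\lambda$. Expanding the square and using $|w_j-u|^2=2-2u\cdot w_j$ gives, for every $z\geq0$,
\begin{equation}\label{eq:identity}
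|y-Wz|^2+2\lambda\|z\|_1=\ell(y)+|\rho u-Wz|^2+\lambda\sum_jz_j|w_j-u|^2 .
\end{equation}
We call the minimum over $z$ of the last two terms the excess, $\Delta(y,W)$. If $r\leq\lambda$, the left side equals $|y|^2+|Wz|^2+2\sum_jz_j(\lambda-y\cdot w_j)$. Then $z=0$ is optimal, uniquely so for $r<\lambda$, and we set $\Delta=0$. In both cases the loss of $y$ is $\ell(y)+\Delta(y,W)$.

\textbf{Data} Let $X\sim\mu$ and $H(b)=\E\,\ell(X-b)$. This is the loss at infinite width. Translate the data so that $0$ minimises $H$, and write $R=|X|$ and $U=X/R$. For $1\leq k\leq d-1$, we say that $\mu$ has \emph{angular dimension $k$} if:
\begin{itemize}
\item $\Prob(R=\lambda)=0$ and $\Prob(R>\lambda)>0$.
\item On the event $R>\lambda$, the direction $U$ has a density with respect to $k$-dimensional area on a set $M$. This set is a finite union of compact $k$-dimensional $C^1$ submanifolds of the unit sphere, which may have boundaries and may intersect.
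\item $X$ is bounded. If $k=d-1$, it suffices that $\E R^4<\infty$.
\end{itemize}
We assume no regularity of the density, and nothing about how $R$ depends on $U$.

\textbf{Outline}
\begin{itemize}
\item In Section~\ref{sec:law} we state the limit law, explain it, and draw out its consequences.
\item In Section~\ref{sec:finite} we bound the mean L0 of any dictionary of finite width.
\item Appendices~\ref{app:local}--\ref{app:finite} contain the proofs.
\end{itemize}

\section{the broken-stick law}\label{sec:law}

For $r>\lambda$, drop $k$ independent uniform points on $[0,r]$ and cut $[\lambda,r]$ at those that land in it. Let $\Stick_k(r)$ be the law of the lengths of the pieces, in decreasing order and padded with zeros. For $r\leq\lambda$ there are no pieces.

\textbf{Theorem 1} \emph{Let $\mu$ have angular dimension $k$, and let $m_n\to\infty$. Let the training distribution $\mu_n$ be either $\mu$ itself, or the empirical measure of $N_n$ independent samples, where $m_n/N_n\to0$ (for $k=1$, where $m_n^2/N_n\to0$). Let $(W_n,b_n)$ have width $m_n$ and satisfy}
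\begin{equation}\label{eq:nearopt}
\mathcal L_{\mu_n}(W_n,b_n)\leq\inf_{W\text{ of width }m_n,\ b}\mathcal L_{\mu_n}(W,b)+o\big(m_n^{-2/k}\big).
\end{equation}
\emph{Draw $x_n$ from $\mu_n$ (training data) or from $\mu$ (test data), and let $z_n$ be any measurable choice of optimal code for it. Then, in distribution,}
\begin{equation}\label{eq:law}
\big(x_n,\ \|z_n\|_0,\ z_n^\downarrow\big)\longrightarrow\big(X,\ \|Z\|_0,\ Z\big),\qquad Z\mid X\sim\Stick_k(R).
\end{equation}
\emph{In the empirical case, the conditional law given the sample converges in probability.}

Equivalently, given a datapoint with $R>\lambda$,
\begin{equation}\label{eq:binomial}
\|Z\|_0\sim1+\Bin(k,\,1-\lambda/R),
\end{equation}
and the active latents divide the total $R-\lambda$ in proportions that are uniform on the simplex. The theorem counts exact zeros, with no thresholding of small activations.

\textbf{Intuition} The residual of an optimal code is the projection of the datapoint onto the polyhedron $P=\{e:w_j\cdot e\leq\lambda\ \forall j\}$, which circumscribes the $\lambda$-ball. Take data on a circle of radius $r$ in the plane. Points in the strip outside an edge of $P$ activate one latent, and points in the fan outside a vertex activate two. The strips have total width about $2\pi\lambda$, so they catch a fraction $\lambda/r$ of the circle. Adding atoms makes both strips and fans thinner, and leaves this fraction alone.

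In general, atoms are spaced about $h=m^{-1/k}$ apart. Magnify by $1/h$ around the direction of a typical datapoint, so that the atoms become points $a_j$, and write $z=\rho p$. Equation~\ref{eq:identity} turns into
\begin{equation}\label{eq:local}
\min_{p\geq0,\ \sum p_j=1}f_t(p),\qquad f_t(p)=(1-t)\Big|\sum_jp_ja_j\Big|^2+t\sum_jp_j|a_j|^2,\qquad t=\frac\lambda r .
\end{equation}
The first term rewards interpolating between atoms, and the second rewards using only the nearest. The width has dropped out, so neither ever wins. The proof then has four parts.
\begin{itemize}
\item The atoms are too few to track individual datapoints, so their pattern is statistically invariant under shifts along the data.
\item Active atoms lie in the tangent plane, since otherwise projecting them lowers the loss.
\item Equation~\ref{eq:local} has no ties. If it did, randomly shaking the atoms by $\varepsilon$ would gain order $\varepsilon$, since each datapoint can choose the tied code that benefits most.
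\item For any shift-invariant pattern without ties, a count of volumes gives the broken stick.
\end{itemize}

\textbf{Which Data?} Any density on $\R^d$ with a fourth moment has $k=d-1$. The uniform law on a round $k$-sphere of radius greater than $\lambda$ has angular dimension $k$, in any ambient dimension.

The theorem also covers the standard model of superposition. Suppose each datapoint combines $q$ linearly independent features from a finite list, with bounded coefficients that have a joint density, and that $\Prob(R>\lambda)>0$. The data lie on finitely many $q$-planes. If the Huber centre lies on none of them, radial projection maps each plane diffeomorphically to an open half of a great $q$-sphere, so $k=q$. If it lies on all of them, as for sign-symmetric coefficients, and $q\geq2$, then $k=q-1$.

\textbf{Reading a Wide Code} We note three consequences of equation~\ref{eq:law}.
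\begin{itemize}
\item \emph{L0 measures dimension.} At radius $r$ the limiting mean L0 is $1+k(1-\lambda/r)$. Two datapoints built from equally many true features can have different L0, and given the norm this variation is independent of the datapoint.
\item \emph{True feature strengths are forgotten.} Whether one true feature dominates a datapoint or all contribute equally, its activations have the same limiting law at a given norm. Such information survives only in \emph{which} latents fire.
\item \emph{Exponential histograms need no explanation from the data.} At radius $r$, the expected number of activations larger than $\tau\in[0,r-\lambda)$ is
\begin{equation}
\Big(1-\frac\tau r\Big)^k+k\,\frac{r-\lambda-\tau}{r}\Big(1-\frac\tau r\Big)^{k-1}.
\end{equation}
The first term is the chance that no cut falls within $\tau$ after $\lambda$. The second counts cuts in $(\lambda,r-\tau)$ with no other cut within $\tau$ after them. As $k$ grows, the normalised histogram approaches an exponential with mean $r/k$.
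\end{itemize}

\textbf{The Hypotheses Are Needed} First, $m=o(N)$ cannot be weakened to $m=O(N)$. At $m=N$ an optimal dictionary has zero excess on every training point. By equation~\ref{eq:identity}, each such point then has an optimal code with at most one active latent. This is the ray-clustering solution.

Second, the $o(\cdot)$ in equation~\ref{eq:nearopt} cannot be weakened to $O(\cdot)$. Take data uniform on a circle of radius $r>\lambda$ in $\R^3$, and $b=0$. Replace each of $m/2$ equally spaced directions by two atoms, tilted out of the plane by angles $\pm1/m$. Using the nearest atom alone gives excess $O(m^{-2})$. The optimal reconstruction is unique, so by symmetry it lies in the plane. Hence no datapoint has exactly one active latent, whereas equation~\ref{eq:binomial} gives this probability $\lambda/r$.

\section{finite width, and splitting as the least sparse code}\label{sec:finite}

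For full-dimensional data, the mean of equation~\ref{eq:binomial} is visible without taking a limit or assuming optimality. With $R_b=|X-b|$, define
\begin{equation}
\Lambda(b)=\E\big[1+(d-1)(1-\lambda/R_b)\,;\ R_b>\lambda\big].
\end{equation}

\textbf{Theorem 2} \emph{Let $X$ have a finite second moment and a $C^1$ density $g$ with finite Fisher information $I=\int|\nabla g|^2/g$. For any dictionary $W$ and bias $b$, let $z(x)$ be a sparsest optimal code. Then}
\begin{equation}\label{eq:finite}
\big|\,\E\|z(X)\|_0-\Lambda(b)\,\big|\leq\sqrt{I\,\big(\mathcal L_\mu(W,b)-H(b)\big)} .
\end{equation}
\emph{If $g$ is a nonincreasing function of $|x-b|$, then also $\E\|z(X)\|_0\leq\Lambda(b)$.}

So a dictionary whose mean L0 falls short of $\Lambda(b)$ by $\delta$ pays at least $\delta^2/I$ in loss, however wide it is. For an isotropic Gaussian with the bias at its mean, the two statements together show that the wide limit attains the supremum of the mean L0 over all dictionaries.

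\section{discussion}

We have shown that when data outnumber latents, feature splitting ends in a broken stick. Each latent becomes ever more specific, but the number that cooperate on a datapoint settles to a binomial law. A single latent per datapoint is a product of memorisation. For interpretation, the law is a null model: variable L0 and exponential-looking activations are what the objective produces from any continuous data of high angular dimension.

The result has limits. It concerns exact codes, so it does not cover the constraints of a one-layer encoder or of TopK. It needs $m^{-1/k}$ to be small, so it is most relevant to low-dimensional feature manifolds, and we give no rate for the full law. We treat one angular dimension at a time, and have not proved that mixtures obey the law with their local dimension. We also do not know whether the stronger sample condition at $k=1$ is necessary. Finally, the training law at $m=\alpha N$, which should connect broken sticks to ray-clustering, remains to be found.

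\subsection*{Reproducibility}
The paper contains no experiments. Both theorems are proved in full below.

\appendix

\section{The Magnified Coding Problem}\label{app:local}

This appendix is deterministic. Throughout, $C$ denotes constants that do not depend on $n$.

\subsection{Small Moves}

\textbf{Lemma 1} \emph{If $|y'-y|\leq\delta$ and $|w_j'-w_j|\leq\delta$ for all $j$, then}
\[
\sqrt{\Delta(y',W')}\leq\sqrt{\Delta(y,W)}+C\delta(1+|y|^2).
\]

\emph{Proof.} If $|y'|\leq\lambda$ the left side is zero. If $|y|\leq\lambda<|y'|$, the zero code shows that it is at most $\delta$. Otherwise, reuse an optimal code $z$ for $(y,W)$. Comparison with the zero code gives $\|z\|_1\leq|y|^2/(2\lambda)$. The square root of the excess of $z$ is the Euclidean norm of the vector
\[
\Big(\rho u-Wz,\ \big(\sqrt{\lambda z_j}\,(w_j-u)\big)_j\Big).
\]
Both $\lambda u$ and $\rho u=y-\lambda u$ are $1$-Lipschitz in $y$, since $\lambda u$ is the projection of $y$ onto the $\lambda$-ball. So this vector moves by at most $\delta(1+\|z\|_1)+\delta(1+1/\lambda)\sqrt{\lambda\|z\|_1}$. \done

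\subsection{Solving the Local Problem}

A \emph{configuration} $\omega=(a_j)$ is a family of points, repeats allowed, with finitely many in each bounded set. Configurations converge if their counting measures converge vaguely. This means that points can be labelled so that $a_j^n\to a_j$, with all other points leaving every bounded set. Let $\near(c)$ be the finite family of points of $\omega$ nearest to $c$.

For $0<t<1$ and any nonempty countable family $\omega$, let $F_t(\omega)$ be the infimum of $f_t(p)$, from equation~\ref{eq:local}, over finitely supported probability vectors. Write $v_p=\sum_jp_ja_j$.

\textbf{Lemma 2} \emph{For a nonempty configuration there is exactly one pair $(v,c)$ with}
\begin{equation}\label{eq:pair}
(1-t)v+tc=0,\qquad v\in\conv\near(c).
\end{equation}
\emph{Among probability vectors with finite second moment, the minimisers of $f_t$ are exactly those supported on $\near(c)$ with $v_p=v$.}

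\emph{Proof.} On a sublevel set of $f_t$ the second moment is bounded. So a minimising sequence has a convergent subsequence, along which $v_p$ converges and the second moment is lower semicontinuous. Hence a minimiser $p$ exists. Put $v=v_p$ and $c=-(1-t)v/t$. The first-order condition says that $p$ is supported on the minimisers of $2(1-t)v\cdot a_j+t|a_j|^2=t|a_j-c|^2-t|c|^2$. This gives equation~\ref{eq:pair}.

Conversely, whenever $(1-t)v+tc=0$, expanding squares gives, for any weights on any points,
\begin{equation}\label{eq:square}
f_t(p)=(1-t)|v_p-v|^2+t\sum_jp_j|a_j-c|^2-(1-t)|v|^2-t|c|^2 .
\end{equation}
If $v\in\conv\near(c)$, the first two terms can be minimised simultaneously. This describes the minimisers. It also shows that $v$, and hence $c$, is unique. \done

\subsection{Passing to the Limit}

\textbf{Lemma 3} \emph{Let $h=h_n\to0$ and $y_n=r_nu_n\to ru$ with $r>\lambda$. Suppose the atoms of $W_n$, rescaled as $a_j^n=(w_j-u_n)/h$, converge to a configuration $\omega$. Put $t=\lambda/r$ and $\rho=r-\lambda$.}
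\begin{enumerate}
\item[(i)] \emph{$\Delta(y_n,W_n)/h^2\to r\rho F_t(\omega)$, where $F_t(\emptyset)=\infty$.}
\item[(ii)] \emph{Suppose $f_t$ has a unique minimiser $p$, and $p$ is positive on all of $\near(c)$. Then any optimal codes $z_n$ satisfy $z_n^\downarrow\to\rho p^\downarrow$, and $\|z_n\|_0=\#\near(c)$ for large $n$.}
\end{enumerate}

\emph{Proof.} Atoms are unit vectors, so $u_n\cdot a_j^n=-h|a_j^n|^2/2$ and $\omega\subset u^\perp$. By equation~\ref{eq:identity}, the excess of a code $z$, divided by $h^2$, is
\begin{equation}\label{eq:rescaled}
\Big|\frac{\rho_n-\|z\|_1}{h}\,u_n-\sum_jz_ja_j^n\Big|^2+\lambda\sum_jz_j|a_j^n|^2,\qquad\rho_n=r_n-\lambda.
\end{equation}
Taking $z=\rho_np$ for finitely supported $p$ gives the upper bound in (i).

For the lower bound, take optimal codes along a subsequence on which expression~\ref{eq:rescaled} is bounded. Both $\|z_n\|_1$ and $\sum_jz_{n,j}|a_j^n|^2$ are bounded, so $\sum_jz_{n,j}a_j^n$ is bounded too. The first term then forces $\|z_n\|_1\to\rho$. The mass and first moment outside radius $K\geq1$ are $O(1/K)$, uniformly in $n$. So along a further subsequence $z_n/\rho$ converges to a probability vector $p$ on $\omega$, and $\sum_jz_{n,j}a_j^n\to\rho v_p\in u^\perp$. In particular $\omega$ is nonempty. Dropping the component along $u_n$ in expression~\ref{eq:rescaled} shows that its lower limit is at least $r\rho f_t(p)$. This proves (i), and shows that each such $p$ is a minimiser.

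For (ii) it remains to exclude additional small activations. Let $e_n=y_n-W_nz_n$. The optimality conditions are $w_j\cdot e_n\leq\lambda$, with equality for active atoms. So every active atom is a nearest atom to $e_n/|e_n|$. We have $e_n=(r_n-\|z_n\|_1)u_n-h\sum_jz_{n,j}a_j^n$ and $r_n-\|z_n\|_1\to\lambda$. Therefore
\[
\frac1h\Big(\frac{e_n}{|e_n|}-u_n\Big)\longrightarrow-\frac{\rho v}{\lambda}=c .
\]
For large $n$, the active atoms are thus among those converging to $\near(c)$. Each of these is active, since its activation tends to $\rho p_j>0$. \done

\section{Stationary Configurations Break Sticks}\label{app:stationary}

A random configuration in $\R^k$ is \emph{stationary} if its law is invariant under translations. The binomial part of the next lemma is a stationary form of \citet[Corollary 5.1]{edelsbrunner2020}. We prove it by mass transport, which needs no regularity of the configuration.

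\textbf{Lemma 4} \emph{Let $\omega$ be stationary in $\R^k$ and almost surely nonempty. Let $(v,c)$ be as in Lemma~2, and put $S=\near(c)$ and $J=\dim\conv S$. Then $J\sim\Bin(k,1-t)$, and almost surely $v$ is in the relative interior of $\conv S$.}

\emph{Suppose also that the minimiser $p$ is almost surely unique. Then $S$ has $J+1$ points and $p$ is positive on $S$. Given $J=j$, the vector $p^\downarrow$ is distributed as the sorted coordinates of a uniform point in the standard $j$-simplex.}

\emph{Proof.} Apply Lemma~2 to each translate of $\omega$. Every $y\in\R^k$ is then uniquely $y=(1-t)v+tc$ with $v\in\conv\near(c)$. For a finite subfamily $S$ of $\omega$, let $V_S=\{c:\near(c)=S\}$. By uniqueness, the countably many cells
\[
(1-t)\conv S+tV_S
\]
partition $\R^k$. Suppose $V_S\neq\emptyset$ and $\dim\conv S=j$. By local finiteness, $V_S$ is relatively open in the $(k-j)$-flat of points equidistant from $S$. This flat is orthogonal to $\conv S$, so on the cell
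\begin{equation}\label{eq:jacobian}
dy=(1-t)^jt^{k-j}\,dv\,dc .
\end{equation}
In particular, the points $y$ whose $v$ lies on the relative boundary of $\conv S$ form a null set. By stationarity and Fubini's theorem, the origin is almost surely not one of them.

Let $\psi(S,v)\geq0$ be bounded, measurable, and invariant under joint translations. Let $\bar\psi(S)$ be its average over $v\in\conv S$. Fix $j$ and a second parameter $s\in(0,1)$. For each $S$ of dimension $j$, push forward the measure
\[
\frac{\psi(S,v)}{\operatorname{vol}_j(\conv S)}\,dv\,dv'\,dc\quad\text{on}\quad\conv S\times\conv S\times V_S
\]
by the map $(v,v',c)\mapsto\big((1-t)v+tc,\ (1-s)v'+sc\big)$. Sum over $S$ and take expectations to get a measure $\Gamma$ on $\R^k\times\R^k$. It is invariant under diagonal translations. So, with $Q=[0,1)^k$,
\[
\Gamma(Q\times\R^k)=\sum_{i\in\mathbb Z^k}\Gamma\big(Q\times(Q+i)\big)=\sum_{i\in\mathbb Z^k}\Gamma\big((Q-i)\times Q\big)=\Gamma(\R^k\times Q).
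\]
Evaluate both ends using equation~\ref{eq:jacobian} and stationarity. With subscripts marking the parameter used at the origin,
\begin{equation}\label{eq:transport}
\frac{\E[\psi(S_t,v_t);\,J_t=j]}{(1-t)^jt^{k-j}}=\frac{\E[\bar\psi(S_s);\,J_s=j]}{(1-s)^js^{k-j}} .
\end{equation}
Taking $\psi=1$ gives $\Prob(J_t=j)=\gamma_j(1-t)^jt^{k-j}$, with $\gamma_j$ independent of $t$. These probabilities sum to one for every $t$, and the polynomials $(1-t)^jt^{k-j}$ are linearly independent. Hence $\gamma_j=\binom kj$.

A relative interior point of $\conv S$ is a convex combination of all of $S$ with positive weights. If the minimiser is unique, these weights are $p$. The family $S$ is then affinely independent, since an affine dependence would let us perturb $p$. Finally, take $s=t$ in equation~\ref{eq:transport}, with $\psi$ a function of the sorted barycentric coordinates of $v$ (and zero when $S$ is affinely dependent). This gives the law of $p^\downarrow$. \done

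\section{Proof of Theorem 1}\label{app:main}

Put $h=m_n^{-1/k}$ and $H_n(b)=\int\ell(x-b)\,d\mu_n(x)$. We use three standard properties of $M$.
\begin{enumerate}
\item[(M1)] Its intersection with any ball of radius $s$ has area at most $Cs^k$.
\item[(M2)] For $s\leq1$, it can be split into at most $Cs^{-k}$ pieces of diameter at most $s$.
\item[(M3)] For almost every $u\in M$, the sets $(M-u)/s$ converge locally, as $s\to0$, to a $k$-dimensional subspace $T_u\subset u^\perp$.
\end{enumerate}
The last holds because boundaries are null, and because two $k$-dimensional $C^1$ submanifolds share a tangent plane at almost every common point.

\subsection{Coupling Training and Test Data}

We will only use the existence of couplings $X_n\sim\mu_n$, $X\sim\mu$ with the following properties. Here $U_n=X_n/|X_n|$, defined arbitrarily when $X_n=0$.
\begin{enumerate}
\item[(a)] $X_n-X\to0$ in probability, and $|X_n|^4$ is uniformly integrable.
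\item[(b)] $U_n\in M$ whenever $|X_n|>\lambda$, and $(U_n-U)/h\to0$ in probability on the event $R>\lambda$.
\item[(c)] $|\nabla H_n(0)|=o(h)$.
\end{enumerate}
If $\mu_n=\mu$, take $X_n=X$. In the empirical case, $\nabla\ell(X)$ has mean zero and norm at most $2\lambda$. So $\E|\nabla H_n(0)|^2\leq4\lambda^2/N_n=o(h^2)$, by the assumption on $N_n$.

Next let $\delta=\delta_n\to0$. Split the ball of radius $1/\delta$ into $O(\delta^{-2d})$ sets of diameter at most $\delta$. Refine these by whether $|x|>\lambda$, and if so by which piece of $M$, of diameter at most $\delta h$, contains $x/|x|$. The rest of $\R^d$ forms one more cell, whose $\mu$-mass tends to zero. There are $A_n=O(m_n\delta^{-2d-k})$ cells, and $A_n=o(N_n)$ if $\delta$ decreases slowly enough. By Cauchy--Schwarz,
\[
\E\sum_{\text{cells }B}|\mu_n(B)-\mu(B)|\leq\sum_B\sqrt{\mu(B)/N_n}\leq\sqrt{A_n/N_n}\longrightarrow0 .
\]
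Also $\int|x|^4d\mu_n\to\E R^4$ in probability.

Every subsequence therefore has a further subsequence along which, for almost every sample, (c) holds, the cell discrepancy vanishes, and the fourth moments converge. Couple $X_n$ and $X$ to lie in the same cell with probability tending to one. This gives (a) and (b).

So it suffices to prove the theorem for a deterministic sequence $\mu_n$ satisfying (a)--(c), with $x_n=X_n$ or $x_n=X$. Since the claimed limit is always the same, we may pass to subsequences freely.

\subsection{The Bias Is Within $O(h)$}

Coding $y$ with a single atom $w_j$ and activation $\rho$ gives excess $r\rho|w_j-u|^2$. By (M2), some dictionary of width $m_n$ comes within $Ch$ of all of $M$. Comparing with this dictionary at bias zero,
\begin{equation}\label{eq:upper}
H_n(b_n)+\E\,\Delta(X_n-b_n,W_n)\leq H_n(0)+Ch^2 .
\end{equation}
We claim that whenever $\beta_n\to0$ and $\liminf|\beta_n|/h>0$,
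\begin{equation}\label{eq:convex}
\liminf\frac{H_n(\beta_n)-H_n(0)}{|\beta_n|^2}>0 .
\end{equation}
We may assume $\beta_n/|\beta_n|\to\theta$. The remainder $\ell(X_n-\beta_n)-\ell(X_n)+\beta_n\cdot\nabla\ell(X_n)$ is nonnegative by convexity. Divided by $|\beta_n|^2$, it converges in probability on $\{R>\lambda\}$ to $\lambda(1-(U\cdot\theta)^2)/R$. This is almost surely positive there, because $U$ has no point masses. By (c), the linear term has mean $o(|\beta_n|^2)$. Fatou's lemma gives the claim.

Suppose $|b_n|/h\to\infty$ along a subsequence. Choose $\beta_n$ on the segment $[0,b_n]$ with $\beta_n\to0$ and $|\beta_n|/h\to\infty$. Convexity and equation~\ref{eq:upper} give $H_n(\beta_n)-H_n(0)\leq Ch^2$, contradicting equation~\ref{eq:convex}. So we may assume $b_n/h\to\beta\in\R^d$. Convexity, (c) and equation~\ref{eq:convex} now give
\begin{equation}\label{eq:kappa}
\kappa:=\liminf\frac{H_n(b_n)-H_n(0)}{h^2}\geq0,\qquad\text{with }\kappa>0\text{ if }\beta\neq0 .
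\end{equation}
By equation~\ref{eq:upper}, it follows that $\E\,\Delta(X_n-b_n,W_n)\leq Ch^2$.

\subsection{A Stationary Local Limit}

Work on the event $R>\lambda$, and write $T=T_U$ and $F=F_{\lambda/R}$. Let $\omega_n(u)=\big((w_j-u)/h\big)_j$ be the dictionary $W_n$ magnified around $u$.

\textbf{Tightness} Restrict to the event that the density of $U$ is at most $A$. By (M1), the expected number of points of $\omega_n(U)$ within radius $K$ is then at most $m_nAC(Kh)^k=ACK^k$. The excluded event has vanishing probability as $A\to\infty$. So the configurations are tight, and we may assume $(X,\omega_n(U))\to(X,\omega)$ in distribution.

The law of $X$ is fixed, so by Lusin's theorem measurable functions of $X$, such as $T$, can be included in this convergence. The convergences in (a), (b) and (M3) hold jointly with it. By Skorokhod's theorem, we may treat all of these as almost sure when applying Lemma~3.

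\textbf{Stationarity} We claim that, given $X$, the law of $\omega$ is invariant under translation by $T$. Up to a null set, $M$ is covered by countably many $C^1$ charts. Let $\varphi$ be one, and let $\chi(X)$ be bounded and vanish unless $U$ lies in a given compact part of the chart. Since $U$ has a density, there is a compactly supported $g\in L^1(\R^k)$ with
\[
\E[\chi(X)G(U);\,R>\lambda]=\int g(\sigma)G(\varphi(\sigma))\,d\sigma\qquad\text{for all bounded }G.
\]
Let $\Phi$ be a bounded continuous function of configurations, and let $\eta\in\R^k$. Translation is continuous in $L^1$, so
\[
\int g(\sigma)\Big[\Phi\big(\omega_n(\varphi(\sigma+h\eta))\big)-\Phi\big(\omega_n(\varphi(\sigma))\big)\Big]d\sigma\longrightarrow0 .
\]
The first configuration is the second translated by $-D\varphi(\sigma)\eta+o(1)$. In the limit,
\[
\E\Big[\chi(X)\Big(\Phi\big(\omega-D\varphi(\varphi^{-1}(U))\eta\big)-\Phi(\omega)\Big);\,R>\lambda\Big]=0 .
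\]
Let $\chi$ vary, and let $\Phi$ and $\eta$ range over a countable determining class and a countable dense set. The claim follows, since the range of $D\varphi$ is $T$.

\textbf{Optimality in the Limit} Write $\langle G\rangle=\E[R(R-\lambda)G;\,R>\lambda]$, and let a superscript $\perp$ denote projection onto $U^\perp$. The direction of $X_n-b_n$ is $U-h\beta^\perp/R+o(h)$. Magnified around it, the dictionary tends to $\omega+\beta^\perp/R$. By Lemma~3(i) and Fatou's lemma,
\[
\langle F(\omega+\beta^\perp/R)\rangle<\infty .
\]
In particular, $\omega$ is almost surely nonempty.

Now move each atom by at most $Ch$, possibly at random but independently of $(X_n,X)$, to get a dictionary $W_n'$. Suppose its magnification around $U$ converges in distribution to $\omega'$, jointly with everything above. We claim that
\begin{equation}\label{eq:compare}
\big\langle F(\omega')-F(\omega+\beta^\perp/R)\big\rangle\geq\kappa .
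\end{equation}
Put $D_n=\big(\Delta(X_n,W_n')-\Delta(X_n-b_n,W_n)\big)/h^2$. Equation~\ref{eq:nearopt}, with competitor $(W_n',0)$, gives $\liminf\E D_n\geq\kappa$. By Lemma~3(i), $D_n$ converges in distribution to a variable whose mean is the left side of equation~\ref{eq:compare}; on $\{R<\lambda\}$ the limit is zero. By Lemma~1,
\[
D_n\leq C(1+|X_n|^2)\sqrt{\Delta(X_n-b_n,W_n)/h^2}+C(1+|X_n|^2)^2 .
\]
The square root is bounded in $L^2$, so the right side is uniformly integrable by (a) and Cauchy--Schwarz. The reverse Fatou lemma proves the claim.

\subsection{Optimality Flattens the Dictionary}

Move every atom within $Kh$ of $M$ to a nearest point of $M$. Choose $K$ so that, almost surely, no point of $\omega$ is at distance exactly $K$ from $T$. This excludes only countably many values. Let $\Pi$ be the orthogonal projection onto $T$. By (M3), the new limit $\omega^K$ is $\omega$ with $\Pi$ applied to the points within $K$ of $T$.

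Any finite set of points is eventually projected, so $\limsup_{K\to\infty}F(\omega^K)\leq F(\Pi\omega)$. Moreover $F_t\geq t\min_j|a_j|^2$ for any configuration, so
\[
F(\omega^K)\leq\min_{a\in\omega}|a|^2\leq\frac{2R}{\lambda}F(\omega+\beta^\perp/R)+\frac{2|\beta|^2}{\lambda^2}.
\]
For bounded $X$ this bound is integrable, and letting $K\to\infty$ in equation~\ref{eq:compare} gives
\begin{equation}\label{eq:flat}
\big\langle F(\Pi\omega)-F(\omega+\beta^\perp/R)\big\rangle\geq\kappa .
\end{equation}
If $k=d-1$, then $\omega\subset U^\perp=T$ and $\omega^K=\Pi\omega$, so equation~\ref{eq:flat} holds without boundedness.

Projection never increases $f_t$, so $F(\omega+\beta^\perp/R)\geq F(\Pi\omega+\Pi\beta/R)$. By stationarity, the latter has the same conditional law as $F(\Pi\omega)$. So the left side of equation~\ref{eq:flat} is at most zero, and equation~\ref{eq:kappa} forces $\beta=0$. Since $F(\Pi\omega)\leq F(\omega)$, equation~\ref{eq:flat} then gives
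\begin{equation}\label{eq:equal}
F(\Pi\omega)=F(\omega)\qquad\text{almost surely.}
\end{equation}

Let $p$ be a minimiser for $\omega$, with pair $(v,c)$. Projecting its points lowers $f_t$ by at least $t\sum_jp_j|a_j-\Pi a_j|^2$. By equation~\ref{eq:equal}, $p$ is supported in $T$, so $v,c\in T$.

Next suppose some $a\in\near(c)$ lies outside $T$. Then $|\Pi a-c|<|a-c|$. By equation~\ref{eq:square}, moving a small fraction of the mass of $p$ to $\Pi a$ strictly lowers $f_t$, contradicting equation~\ref{eq:equal}. Hence $\near(c)\subset T$.

By Lemma~2, the configurations $\omega$ and $\omega_0=\omega\cap T$ therefore have the same pair $(v,c)$, the same $\near(c)$, and the same minimisers. Given $X$, the configuration $\omega_0$ is stationary and almost surely nonempty in $T\cong\R^k$.

\subsection{Optimality Breaks Ties}

Let $\xi_j$ be independent and uniform in the unit ball of $\R^d$, and let $0<\varepsilon\leq1$. Replace each atom by the unit vector along $w_j+\varepsilon h\xi_j$. The new limit is $\omega^\varepsilon=(a_j+\varepsilon\xi_j^\perp)_j$, with the $\xi_j$ independent of $(X,\omega)$. By equation~\ref{eq:compare},
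\[
\big\langle F(\omega^\varepsilon)-F(\omega)\big\rangle\geq0 .
\]
For fixed $p$, the quantity $\sqrt{f_t}$ is a seminorm of $(a_j)$ that is at most $\sup_j|a_j|$. Hence $(F(\omega^\varepsilon)-F(\omega))/\varepsilon\leq2\sqrt{F(\omega)}+1$, which is integrable.

At a minimiser $p$, the gradient of $f_t$ in $a_j$ is $2p_j((1-t)v+ta_j)=2tp_j(a_j-c)$. Every minimiser for $\omega$ is a candidate for $\omega^\varepsilon$. Dividing by $\varepsilon$ and applying the reverse Fatou lemma as $\varepsilon\to0$ gives
\begin{equation}\label{eq:shake}
\Big\langle\min_{p\text{ a minimiser}}Y_p\Big\rangle\geq0,\qquad Y_p=2t\sum_{a_j\in\near(c)}p_j\,(a_j-c)\cdot\xi_j .
\end{equation}

Almost surely, none of the vectors $a_j-c$ vanishes. If one did, $\near(c)$ would consist of copies of $c$, so $v=c$, and equation~\ref{eq:pair} would give $0=c\in\omega_0$. A stationary configuration contains the origin with probability zero.

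Now fix $(X,\omega)$ and average over $\xi$. Each $Y_p$ has mean zero, so the minimum has mean at most zero. If $p\neq p'$ are both minimisers, then $Y_p\neq Y_{p'}$ almost surely, and
\[
\E_\xi\min(Y_p,Y_{p'})=-\tfrac12\E_\xi|Y_p-Y_{p'}|<0 .
\]
So equation~\ref{eq:shake} forces the minimiser to be almost surely unique.

\subsection{Conclusion}

On $\{R<\lambda\}$, the optimal code is zero with probability tending to one, since $b_n\to0$ and $X_n-X\to0$.

On $\{R>\lambda\}$, property (b) and $\beta=0$ show that the directions of both $X_n-b_n$ and $X-b_n$ are $U+o(h)$. So the training point and the test point see the same limit $\omega$. Condition on $X$ and apply Lemma~4 to $\omega_0$, with $t=\lambda/R$. This verifies the hypothesis of Lemma~3(ii), which gives, jointly with $x_n\to X$,
\[
\big(\|z_n\|_0,\ z_n^\downarrow\big)\longrightarrow\big(J+1,\ (R-\lambda)p^\downarrow\big).
\]
Given $X$, we have $J\sim\Bin(k,1-\lambda/R)$, and $p^\downarrow$ is a sorted uniform point of the $J$-simplex.

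This is the law $\Stick_k(R)$. Indeed, the number of the $k$ cuts landing in $[\lambda,R]$ has the same binomial law, and the normalised spacings of $j$ uniform cuts are uniform on the $j$-simplex. \done

\section{Proof of Theorem 2}\label{app:finite}

Translate so that $b=0$. Let $\hat x(x)$ be the reconstruction $Wz(x)$, and let $\hat x_\infty(x)=(1-\lambda/|x|)_+\,x$. By the optimality conditions, $x-\hat x$ is the projection of $x$ onto $P=\{e:w_j\cdot e\leq\lambda\ \forall j\}$. The optimal codes are exactly the nonnegative representations of $\hat x$ by atoms whose constraints are tight at that projection. Both $\hat x$ and $\hat x_\infty$ are $1$-Lipschitz.

We first recall the degrees-of-freedom argument of \citet{tibshirani2012}. Consider the points that project into the relative interior of a given face of $P$, of codimension $j$. On this set $\hat x$ is affine, and its linear part is an orthogonal projection of rank $j$. Carath\'eodory's theorem gives an optimal code with at most $j$ atoms. Fewer suffice only if $\hat x$ lies in the span of fewer than $j$ atoms, which happens on a null set. So, almost everywhere,
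\[
\dive\hat x=\|z(x)\|_0,\qquad\dive\hat x_\infty=\big(1+(d-1)(1-\lambda/|x|)\big)\mathbf 1\{|x|>\lambda\}.
\]
Integrating by parts,
\begin{equation}\label{eq:stein}
\E\|z(X)\|_0-\Lambda(0)=-\int(\hat x-\hat x_\infty)\cdot\nabla g\,dx .
\end{equation}
A smooth cutoff justifies this: the vector fields are bounded by $|x|$, and both $|x|g$ and $|x||\nabla g|$ are integrable. Equation~\ref{eq:identity} gives $|\hat x-\hat x_\infty|^2\leq\Delta(x,W)$, and $\E\,\Delta(X,W)=\mathcal L_\mu(W,0)-H(0)$. Cauchy--Schwarz now yields equation~\ref{eq:finite}.

Finally, suppose $g$ is a nonincreasing function of $|x|$, so that $-\nabla g=|\nabla g|\,x/|x|$. Since $P$ contains the $\lambda$-ball,
\[
\hat x\cdot\frac{x}{|x|}\leq|\hat x|=\operatorname{dist}(x,P)\leq(|x|-\lambda)_+=\hat x_\infty\cdot\frac{x}{|x|}.
\]
So the right side of equation~\ref{eq:stein} is at most zero. \done

\end{document}
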